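# Continuous null space bases and self-motions of serial revolute arms with application in Remote Center of Motion admittance control

Claude

*Autonomous unpublished manuscript*

**Abstract.** An admittance controller that imposes a remote center of motion (RCM) on a redundant arm can give the tool and the redundancy separate velocity coordinates. This calls for a basis of the Jacobian null space that varies continuously with the configuration. We ask when such a basis exists on all nonsingular configurations of a spatial serial arm with $n\ge7$ revolute joints. For generic arms it can exist only if $n$ is 7, 9 or 13. For 9 and 13 joints it exists on one open set of geometries and fails on another. We also prove that every $n$-joint arm has a continuous, nowhere-vanishing self-motion on its nonsingular configurations if and only if $n\equiv3\pmod 4$. The obstructions are local, and under a rank condition they persist when the RCM constraint is imposed. In contrast, the RCM null space has a smooth basis on the nonsingular configurations of every arm, if tool rotations may be mixed with self-motions.

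**Keywords:** RCM manipulation, kinematic redundancy, null space basis, self-motion, vector fields on spheres

## 1. Introduction

In hands-on minimally invasive surgery, a surgeon guides a tool that a robot constrains to pass through an entry port. The tool retains four degrees of freedom: insertion and three rotations. An arm with $n$ joints has $n-6$ more, its self-motions, which leave the tool at rest.

Kastritsi and Doulgeri [1] design a passive admittance model for this task, stated for any $n\ge6$. Its main ingredient is a basis of the joint velocities allowed by the port. Four basis vectors produce the four tool motions, and the others span the self-motions. Each force component then drives its own velocity coordinate. The model differentiates this basis, and the authors prefer an analytic expression because the numerical basis of [2] can be discontinuous. Their experiments use seven joints, where the single self-motion is given by the minors of the Jacobian.

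In this work we ask whether the discontinuities can also be removed for longer arms. The answer depends on the number of joints, and it is not monotone in that number.

### 1.1. Related Works

Minimal null space coordinates are used for dynamic decoupling in [3, 4]. Basis-based and projector-based RCM controllers are compared on a seven-joint arm in [5].

Gottlieb [6] brought fibre bundles into robot kinematics, and we follow his viewpoint. Singularities are unavoidable [6, 7], and global or cyclic inverse kinematics is obstructed [6, 8]; see [9] for a survey. Self-motion manifolds are studied in [10] and coordinates on them in [11]. Elias and Wen [12] use the hairy ball theorem to show that parameterizations of the redundancy of seven-joint arms with a large workspace have algorithmic singularities. These obstructions concern positions. A velocity basis need not be integrable, and for seven joints it always exists.

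The closest results treat all matrices of a given size at once. Eckmann [13] and Whitehead [14] determined when a nonzero null vector can be chosen continuously for all full rank $k\times n$ matrices. For $k=6$ this is possible only when $n=7$. Byrd and Schnabel [15] used such topology to rule out continuous null space bases in optimization, and proposed a basis-independent algorithm. Our use of vector fields on spheres comes from this line of work.

These theorems do not decide the question for a robot. Its null space depends on only $n-2$ angles, whereas the matrices form a space of dimension $6n$. The answer for robots is in fact different.

### 1.2. Contributions

For spatial serial arms with $n\ge7$ revolute joints, we prove the following about continuous fields on the set of nonsingular configurations.

(i) We find the largest number of independent self-motion fields that a generic arm can have. It gives a full basis only for $n=7,9,13$.

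(ii) For $n\equiv3\pmod4$, every arm has a nowhere-vanishing self-motion field.

(iii) For all other $n$, the pitch–yaw snake arm and all arms close to it have none.

(iv) The RCM null space always has a smooth basis. What is obstructed is the separation of the tool motions from the self-motions.

To our knowledge these results are new for $n>7$. Section 2 states the problem and Section 3 collects the tools. Section 4 contains the theorems and proofs, Section 5 works out two examples, and Section 6 concludes.

## 2. Problem Description

Consider a serial arm with $n\ge7$ revolute joints, configuration $q\in\mathbb T^n$ and tool-tip Jacobian $J_t\in\mathbb R^{6\times n}$. Put $r=n-6$. Let $\mathcal R$ be the set of regular configurations, where $J_t$ has rank 6, and assume it is nonempty. The spaces $K(q)=\ker J_t(q)$ form a vector bundle $K$ of rank $r$ over $\mathcal R$.

Let $p_t$ be the tip, $n_t$ the tool direction and $p_c$ the port. Let $B_c\in\mathbb R^{3\times2}$ contain the two tool frame axes orthogonal to $n_t$. As in [1], the RCM error and its Jacobian are

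$$x_c=B_c^T(p_t-p_c),\qquad A=\frac{\partial x_c}{\partial q}=A_xJ_t,\qquad A_x=B_c^T\,[\,I_3\ \ (p_t-p_c)^\wedge\,].$$

Write $\mathcal M=\{q:x_c=0\}$. With $J_t^+$ the pseudoinverse, the bases of $\ker A_x$ and $\ker A$ used in [1] are the rows of

$$Z_x=\begin{bmatrix}n_t^T&0\\(p_t-p_c)^\wedge&I_3\end{bmatrix},\qquad Z=\begin{bmatrix}Z_x(J_t^+)^T\\G\end{bmatrix},\tag{1}$$

where the rows of $G$ span $K$. We call a basis $Z$ of $\ker A$ *decoupled* if

$$ZJ_t^T=\begin{bmatrix}Z_x\\0\end{bmatrix}.\tag{2}$$

This identity gives the correspondence between forces and velocities in [1].

A *self-motion field* is a continuous map $g$ with $g(q)\in K(q)$. For $\mathcal U\subset\mathbb T^n$, let $\sigma(\mathcal U)$ be the largest number of self-motion fields on $\mathcal U\cap\mathcal R$ that are independent at every point, and put $\sigma=\sigma(\mathbb T^n)$. By (1) and (2), a continuous decoupled basis exists on $\mathcal R$ exactly when $\sigma=r$.

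Our aim is to decide:

- for which $n$ a continuous decoupled basis can exist;
- for which $n$ at least one nowhere-vanishing self-motion field must exist;
- whether it helps to restrict the motion to $\mathcal M$, or to give up (2).

Arms are identified with their Denavit–Hartenberg (DH) parameters, with signed lengths. *Generic* means outside the zero set of a nonzero analytic function of these parameters. Generic arms thus form an open dense set of full measure.

## 3. Background

### 3.1. Joint twists

If axis $i$ passes through $p_i$ with unit direction $z_i$, its twist is $\xi_i=(p_i\times z_i,\ z_i)$. The spatial Jacobian $J=[\xi_1\cdots\xi_n]$ has the same kernel as $J_t$. The twist $\xi_j$ depends only on $q_1,\dots,q_{j-1}$, and [16]

$$\frac{\partial\xi_j}{\partial q_i}=[\xi_i,\xi_j]\quad(i<j),\qquad[(v,\omega),(v',\omega')]=(\omega\times v'-\omega'\times v,\ \omega\times\omega').\tag{3}$$

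Changing $q_1$ multiplies $J$ on the left by an invertible matrix. Hence the rank and the kernel of $J$ do not depend on $q_1$ or $q_n$.

A wrench $w\ne0$, written as (force, moment), is *reciprocal* at $q$ if $J(q)^Tw=0$. The standard basis of $\mathbb R^3$ is $e_1,e_2,e_3$.

### 3.2. Spheres and Stiefel manifolds

Homotopic families of full rank matrices have isomorphic kernel bundles. Independent continuous sections of a smooth bundle can be replaced by smooth ones. We also use three classical results. Let $\mathcal V_{k,m}$, $k<m$, be the space of $k\times m$ matrices of rank $k$, which deformation retracts onto a Stiefel manifold.

**(T1)** (Hurwitz, Radon, Adams [17].) Write $m=2^{4a+b}m'$ with $m'$ odd and $0\le b\le3$, and put $\rho(m)=8a+2^b$. The sphere $S^{m-1}$ has at most $\rho(m)-1$ pointwise independent continuous tangent fields. This number is attained by linear fields $x\mapsto L_ix$. Also, $\rho(m)=m$ exactly for $m=1,2,4,8$.

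**(T2)** (Cell structure [18].) Every map from a CW complex of dimension at most $2(m-k)$ to $\mathcal V_{k,m}$ is homotopic to a map into

$$\mathcal P_{k,m}=\{[\,I_k\ \ 0\,](I_m-2uu^T):u\in S^{m-1}\}.$$

**(T3)** (Borel [19].) There are classes $\chi_i\in H^i(\mathcal V_{k,m};\mathbb Z_2)$, for $m-k\le i<m$, whose Steenrod squares satisfy

$$Sq^j\chi_i=\binom ij\chi_{i+j}\qquad(i+j<m).$$

The map $\mathcal V_{k,m}\to\mathcal V_{k-1,m}$ that deletes the last row pulls each $\chi_i$ back to $\chi_i$. Its fibre is homotopy equivalent to $S^{m-k}$, and $\chi_{m-k}$ is nonzero on the fibre.

## 4. The Existence of Continuous Null Space Bases

We first describe $K$ near a singularity and then over all of $\mathcal R$. The main theorem follows, and the last two subsections return to the RCM controller.

### 4.1. Null space near a singularity

For a reciprocal wrench $w$ at $q$, let $H=\partial(J^Tw)/\partial q$, with $w$ held fixed. By (3), $H_{ji}=w^T[\xi_i,\xi_j]$ for $i<j$, and $H_{ji}=0$ otherwise.

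Call $(q,w)$ *transversal* if no nonzero $c\in\ker J$ satisfies $c^TH=0$. Equivalently, the map $(q,w)\mapsto J^Tw$ is a submersion there. A singularity is *simple* if $J$ has rank 5 and $(q,w)$ is transversal.

At a simple singularity $q^*$, take $\|w\|=1$ and choose $B\in\mathbb R^{6\times5}$ with $[B\ w]\in SO(6)$. Let the columns of $U\in\mathbb R^{n\times(r+1)}$ be an orthonormal basis of $\ker J(q^*)$. Transversality says that $U^TH$ is onto, so $Y=(U^TH)^+$ is a right inverse.

**Lemma 1.** *Let $q_\varepsilon=q^*+\varepsilon y+O(\varepsilon^2)$, where $x=U^THy\neq0$. For small $\varepsilon>0$ the configuration $q_\varepsilon$ is regular, and $K(q_\varepsilon)\to U(x^\perp)$ as $\varepsilon\to0$. This holds uniformly over compact families of such data.*

*Proof.* Since $w^TJ(q^*)=0$, Taylor's formula gives

$$\begin{bmatrix}B^T\\\varepsilon^{-1}w^T\end{bmatrix}J(q_\varepsilon)\longrightarrow\begin{bmatrix}B^TJ(q^*)\\(Hy)^T\end{bmatrix}.\tag{4}$$

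The kernel of the first five rows of the limit is the range of $U$. The last row takes the value $x^Tc$ on $Uc$. The limit therefore has rank 6 and kernel $U(x^\perp)$. Kernels vary continuously among full rank matrices. ∎

Transversality can be tested on the numbers $b_i=w^T[\xi_i,\xi_{i+1}]$.

**Lemma 2.** *If $(q,w)$ is not transversal, there are $j<k$ such that $\xi_j,\dots,\xi_k$ are dependent and $b_j=b_{k-1}=0$.*

*Proof.* Let $c\ne0$ satisfy $Jc=0$ and $c^TH=0$, and let $j<k$ be its first and last nonzero positions. For every $i$,

$$0=w^T\Big[\xi_i,\sum_{l>i}c_l\xi_l\Big]=-w^T\Big[\xi_i,\sum_{l<i}c_l\xi_l\Big].$$

For $i=k-1$ the first expression is $c_kb_{k-1}$. For $i=j+1$ the second is $c_jb_j$. ∎

Lemma 1 identifies $K$, around a simple singularity, with the tangent bundle of $S^r$. For odd $r$ this sphere has a nowhere-vanishing field. The next lemma gives a further obstruction, which appears when the sphere is carried around a loop.

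**Lemma 3.** *Let $r\equiv3\pmod4$. Let $\gamma(t)$, $0\le t\le1$, be a closed path of simple singularities with a continuous unit reciprocal wrench satisfying $w(1)=-w(0)$. Then $\sigma(\mathcal U)=0$ for every open $\mathcal U$ containing $\gamma$.*

*Proof.* Choose $B(t)$ and $U(t)$ continuously, and write $U(1)=U(0)O$ with $O$ orthogonal. Since $w$ is reversed, $B(1)$ and $B(0)$ are oppositely oriented bases of $w^\perp$. The square matrix $[J^TB\ \ U]$ is invertible for all $t$, so its determinant keeps its sign. Hence $\det O=-1$.

We have $H(1)=-H(0)$, so $Y(1)=-Y(0)O$. By Lemma 1, for small $\varepsilon$ the formula

$$q_\varepsilon(t,x)=\gamma(t)+\varepsilon Y(t)x$$

defines a continuous map into $\mathcal U\cap\mathcal R$ from

$$\mathcal Q=([0,1]\times S^r)\big/\big((1,x)\sim(0,-Ox)\big).$$

As $r+1$ is even, $\det(-O)=-1$. Thus $\mathcal Q$ is a generalized Klein bottle. It has one cell in each of the dimensions $0,1,r,r+1$, and the boundary of the top cell is twice the $r$-cell. With $\mathbb Z_2$ coefficients, and since $r\ge3$, it follows that

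$$H^{r-1}(\mathcal Q)=0,\qquad Sq^1:H^r(\mathcal Q)\to H^{r+1}(\mathcal Q)\ \text{ is an isomorphism}.\tag{5}$$

Let $f=J\circ q_\varepsilon:\mathcal Q\to\mathcal V_{6,n}$. The left factor in (4) has positive determinant. On the sphere $t=0$, the map $f$ is therefore homotopic to the limit in (4) with $y=Yx$. The first five rows of that limit are constant, and the component of the last row orthogonal to them is $Ux$. So the limit is a homotopy equivalence from $S^r$ to a fibre of $\mathcal V_{6,n}\to\mathcal V_{5,n}$. By (T3), $f^*\chi_r\neq0$. Since $r$ is odd, (T3) and (5) give

$$f^*\chi_{r+1}=Sq^1f^*\chi_r\ne0.$$

Suppose $g$ is a nowhere-vanishing self-motion field on $\mathcal U\cap\mathcal R$. Appending the row $g^T$ to $J$ lifts $f$ to a map $\tilde f:\mathcal Q\to\mathcal V_{7,n}$. By (5), $\tilde f^*\chi_{r-1}=0$, and so

$$0=Sq^2\tilde f^*\chi_{r-1}=\binom{r-1}2f^*\chi_{r+1}.$$

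The binomial coefficient is odd because $r-1\equiv2\pmod4$. This is a contradiction. ∎

### 4.2. Null space over the regular set

The serial structure allows three of the six rows of $J$ to be eliminated. Write $\mathcal R=S^1\times X\times S^1$ with $X\subset\mathbb T^{n-2}$. The bundle $K$ is pulled back from $X$, so we may set $q_1=q_n=0$.

The complement of $X$ is algebraic, so it is a subcomplex of a triangulation of the torus [20]. Hence $X$ deformation retracts onto a finite complex $C\subset X$ of dimension at most $n-2=r+4$. It suffices to construct sections and trivializations over $C$.

**Lemma 4.** *For every arm there is a continuous map $\bar J:C\to\mathcal V_{3,r+3}$ with $K|_C\cong\ker\bar J$. In particular, $K\oplus\mathbb R^3$ is trivial over $\mathcal R$.*

*Proof.* The block $[\xi_1\ \xi_2\ \xi_3]$ depends only on $q_2$, so it traces a closed curve in $\mathbb R^{6\times3}$. Matrices of rank below 3 have codimension 4. An arbitrarily small perturbation $\Xi(q_2)$ of this curve therefore has rank 3 everywhere.

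Put $J'=[\Xi\ \xi_4\cdots\xi_n]$. Since $C$ is compact, for a small perturbation the segment from $J$ to $J'$ keeps rank 6 on $C$. Thus $K|_C\cong\ker J'$.

The orthogonal complement of the range of $\Xi$ is an orientable bundle over a circle. It has a continuous basis $\bar B(q_2)\in\mathbb R^{6\times3}$. The matrix

$$\bar J=\bar B^T[\xi_4\cdots\xi_n]\tag{6}$$

has rank 3, and deleting the first three coordinates maps $\ker J'$ isomorphically onto $\ker\bar J$. Finally, the three rows of $\bar J$ trivialize the orthogonal complement of $\ker\bar J$ in $\mathbb R^{r+3}$. ∎

### 4.3. Number of independent self-motions

A *pitch–yaw arm* is defined by its straight configuration $q=0$. There, axis $j$ passes through $\ell_je_1$, with $\ell_1<\dots<\ell_n$. Its direction is $e_2$ for odd $j$ and $e_3$ for even $j$. Put

$$h(n)=\rho(n-5)-1.$$

**Theorem 1.** *The following hold for serial arms with $n\ge7$ revolute joints.*

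1. *Every neighbourhood $\mathcal U$ of a simple singularity satisfies $\sigma(\mathcal U)\le h(n)$. A generic arm has a simple singularity, and so has $\sigma\le h(n)$.*
2. *If $n\equiv3\pmod4$, every arm has $\sigma\ge1$.*
3. *If $n\not\equiv3\pmod4$, a pitch–yaw arm has $\sigma(\mathcal U)=0$ for every neighbourhood $\mathcal U$ of $q=0$. All arms sufficiently close to it have $\sigma=0$.*
4. *A nonempty open set of arms has $\sigma=h(n)$.*

*Proof.* **Statement 1.** Let $g_1,\dots,g_k$ be independent self-motion fields on $\mathcal U\cap\mathcal R$. For $x\in S^r$ define

$$v_i(x)=(I-xx^T)\,U^Tg_i(q^*+\varepsilon Yx).$$

The map $(I-xx^T)U^T$ is injective on $U(x^\perp)$. By Lemma 1, for small $\varepsilon$ it is injective on $K(q^*+\varepsilon Yx)$ for all $x$. The $v_i$ are then independent tangent fields on $S^r$, and (T1) gives $k\le h(n)$.

For the second claim we use the singular posture of [6, 7]. Set all DH joint angles to zero, so that the common normals of consecutive axes are parallel to $e_1$. Every axis is orthogonal to $e_1$, so $w=(0,e_1)$ is reciprocal. Moreover $b_i=\sin\alpha_i$, where the $\alpha_i$ are the twist angles. By Lemma 2, this singularity is simple whenever

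$$\prod_i\sin\alpha_i\cdot\sum(5\times5\text{ minors of }J)^2\ne0.$$

The left side is analytic in the DH parameters. To see that it is not identically zero, note that the twists of the lines orthogonal to $e_1$ span the five-dimensional space $w^\perp$. Choose $n$ such lines that span it, with consecutive lines nonparallel. Up to a rigid motion, they form the zero configuration of an arm.

**Statement 2.** For $n=7$, the signed $6\times6$ minors of $J$ form the required field. Otherwise $r=4m+1\ge5$, so $\dim C\le r+4\le2r$. By Lemma 4 and (T2), it suffices to choose a unit null vector continuously on $\mathcal P_{3,r+3}$.

Identify $\mathbb R^{4m}$ with the quaternionic space $\mathbb H^m$. Write $u\in S^{r+2}$ as $u=(a,b,c)\in\mathbb R^3\times\mathbb R\times\mathbb H^m$, and put $\zeta=b+a_1\mathrm i+a_2\mathrm j+a_3\mathrm k$. Define

$$\phi(u)=\big(0,\ 1-2|\zeta|^2,\ -2\zeta c\big),\qquad\psi(u)=(I-2uu^T)\,\phi(u).$$

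Since $|\zeta|^2+\|c\|^2=1$, both vectors have unit length. The first three entries of $\phi$ vanish, so $\psi(u)$ is a null vector of

$$[\,I_3\ \ 0\,](I-2uu^T)=[\,I_3\ \ 0\,]-2au^T.$$

We check that $\psi(u)$ depends only on this matrix. If $a\neq0$, the matrix determines $u$ up to sign, and $\psi(-u)=\psi(u)$. If $a=0$, then $\phi(u)=(I-2uu^T)(0,1,0)$, so $\psi(u)=(0,1,0)$ for all such $u$. Hence $\psi$ descends to a continuous map on the quotient $\mathcal P_{3,r+3}$ of the sphere.

**Statement 3.** At $q=0$ we have $\xi_j=(\ell_je_3,e_2)$ for odd $j$ and $\xi_j=(-\ell_je_2,e_3)$ for even $j$. So $J(0)$ has rank 4, and its first four columns are independent. Its row space $\mathcal A$ consists of the vectors whose entries are an affine function of $\ell_j$ on each parity class of $j$.

The reciprocal wrenches are $w=(\lambda e_1,\mu e_1)$. By (3), $H=\lambda H_1+\mu H_2$, where, with congruences modulo 2,

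$$(H_1y)_j=\sum_{i<j,\ i\equiv j}(\ell_j-\ell_i)\,y_i,\qquad(H_2y)_j=(-1)^j\sum_{i<j,\ i\not\equiv j}y_i.\tag{7}$$

*Every pair $(0,w)$ is transversal.* If $\mu\ne0$, then $b_i=\pm\mu$ and Lemma 2 applies. If $\mu=0$, take $0\ne c\in\ker J(0)$ with last nonzero position $k$. Then $k\ge5$ and $(c^TH_1)_{k-2}=c_k(\ell_k-\ell_{k-2})\ne0$.

*On the slice $q_1=q_n=0$, the origin is an isolated point of rank 4.* Suppose instead that nonzero points $q^{(s)}\to0$ of the slice have rank 4. We may assume $q^{(s)}/\|q^{(s)}\|\to y$, where $y_1=y_n=0$. Their two-dimensional spaces of reciprocal wrenches converge to that of the origin. So each reciprocal $w$ at the origin is a limit of wrenches $w^{(s)}$ reciprocal at $q^{(s)}$, and

$$\frac{(J(q^{(s)})-J(0))^Tw^{(s)}}{\|q^{(s)}\|}=-\frac{J(0)^Tw^{(s)}}{\|q^{(s)}\|}\in\mathcal A.$$

In the limit, $H_1y\in\mathcal A$ and $H_2y\in\mathcal A$. On the parity class of $j$, the slope of $H_1y$ jumps by $y_j$ at $\ell_j$. Hence $y_j=0$ for $3\le j\le n-2$. Entries $1,3,5$ of $H_2y$ are now $0,-y_2,-y_2$, which forces $y_2=0$. Entries $n-4,n-2,n$ are then $0,0,\pm y_{n-1}$, which forces $y_{n-1}=0$. This contradicts $\|y\|=1$.

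*There is a loop that reverses the wrench.* Consider

$$\Sigma=\{(q,w):q_1=q_n=0,\ \|w\|=1,\ J(q)^Tw=0\}$$

and the circle $\Gamma\subset\Sigma$ on which $q=0$. At a zero of $J^Tw$, its derivatives in $q_n$ and in the radial direction of $w$ vanish. Its derivative in $q_1$ lies in the range of $J^T$. Fixing $q_1$, $q_n$ and $\|w\|$ therefore preserves the submersion property. So near $\Gamma$ the set $\Sigma$ is a manifold of dimension $(n-2)+5-n=3$. Transversality is an open condition and the origin is isolated, so all points of $\Sigma\setminus\Gamma$ near $\Gamma$ give simple singularities.

For even $n$ we have $h(n)=0$, and statement 1 gives $\sigma(\mathcal U)=0$.

For $n\equiv1\pmod4$, identify $w$ with $-w$. The image of $\Gamma$ is a circle in a 3-manifold, and one turn around it reverses $w$. By general position, an arbitrarily small homotopy moves this loop off the circle. The new loop still reverses $w$, consists of simple singularities, and lies over $\mathcal U$. Lemma 3 gives $\sigma(\mathcal U)=0$.

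In both cases the contradiction used the field only on a compact subset of $\mathcal R$. A small change of geometry keeps this subset regular and preserves $K$ over it up to isomorphism. So nearby arms have $\sigma=0$.

**Statement 4.** We construct five joints whose twists are independent in every configuration. Work in the frame of the link between joints 2 and 3.

- Axes 2 and 3 pass through the origin, with directions $e_1$ and $e_3$.
- Axis 4 passes through the point $e_3$, with direction $z_4=(\cos q_3,\sin q_3,1)/\sqrt2$.
- Axis 1 is perpendicular to axis 2 at distance 2, with common normal through the origin.
- Axis 5 is perpendicular to axis 4 at distance 2, with common normal through $e_3$.

With suitable orientations of axes 1 and 5, the twists at every configuration are

$$\xi_1=(2e_1,z_1),\quad\xi_2=(0,e_1),\quad\xi_3=(0,e_3),\quad\xi_4=(e_3\times z_4,z_4),\quad\xi_5=(e_3\times z_5+2z_4,z_5).$$

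Suppose $\sum_{i\le5}c_i\xi_i=0$. The third linear component gives $c_5=0$. Put $c'=c_4/\sqrt2$. The first two linear components and the second angular component give

$$2c_1=c'\sin q_3,\qquad c'\cos q_3=0,\qquad c_1\,e_2^Tz_1+c'\sin q_3=0.$$

Hence $c_1(2+e_2^Tz_1)=0$, so $c_1=0$. Then $c'=0$, and finally $c_2=c_3=0$.

By compactness, $J_1=[\xi_1\cdots\xi_5]$ has rank 5 everywhere for all nearby geometries, whatever the remaining joints are. Put $J_2=[\xi_6\cdots\xi_n]$ and define $s\in\mathbb R^{r+1}$ by $s_j=\det[J_1\ \xi_{5+j}]$. The arm is regular exactly when $s\ne0$. Also, $J_2c$ lies in the range of $J_1$ exactly when $s^Tc=0$. With the matrices $L_i$ of (T1), the vectors

$$g_i=\begin{bmatrix}-J_1^+J_2L_is\\L_is\end{bmatrix},\qquad i=1,\dots,h(n),\tag{8}$$

are therefore independent self-motion fields on $\mathcal R$. By statement 1, the generic arms in this open set have $\sigma=h(n)$. ∎

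The first values are as follows.

| Joints $n$ | 7 | 8 | 9 | 10 | 11 | 12 | 13 | 14 | 15 | 16 | 17 |
|---|---|---|---|---|---|---|---|---|---|---|---|
| Fields needed for a basis | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 11 |
| Least $\sigma$, all arms | 1 | 0 | 0 | 0 | 1 | 0 | 0 | 0 | 1 | 0 | 0 |
| Greatest $\sigma$, generic arms | 1 | 0 | 3 | 0 | 1 | 0 | 7 | 0 | 1 | 0 | 3 |

**Remark 1.** If a continuous row can be appended to $J$ so that the rank is 7 throughout $\mathcal R$, its projection onto $K$ never vanishes. So when $\sigma=0$, every continuous scalar secondary task at the velocity level has an algorithmic singularity, whether or not the task is integrable.

**Remark 2.** The obstructions in statements 1 and 3 survive any joint limits that contain the relevant singularity in their interior. They also survive a sufficiently small lower bound on manipulability, since they live on compact subsets of $\mathcal R$. On a contractible set of regular configurations a basis always exists.

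### 4.4. Extension to the RCM constraint

**Theorem 2.** *The following hold for $n\ge7$ and for any tool and port.*

1. *For every arm, $\ker A$ has a smooth basis on $\mathcal R$ whose first vector is a pure insertion and whose other vectors produce no insertion.*
2. *A generic arm has a continuous decoupled basis on $\mathcal R$ only if $n\in\{7,9,13\}$. For $n=7$ every arm has one. For $n=9$ and $n=13$, existence and nonexistence each hold on a nonempty open set of arms.*
3. *Let $q^*$ be the singularity in statement 1 or 3 of Theorem 1. Suppose that $q^*\in\mathcal M$ and that the first and last columns of $A(q^*)$ are independent. Then the bound on $\sigma(\mathcal U)$ in that statement also holds for $\sigma(\mathcal U\cap\mathcal M)$.*

*Proof.* The map $(\nu,\eta)\mapsto J_t^+Z_x^T\nu+\eta$ is a smooth isomorphism from $\mathbb R^4\oplus K$ onto $\ker A$, and $\nu_1$ is the insertion rate. The subbundle $\nu_1=0$ is $\mathbb R^3\oplus K$, which is trivial by Lemma 4. This proves statement 1.

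By (T1), $h(n)=r$ exactly for $n=7,9,13$. Statement 2 then follows from Theorem 1.

For statement 3, the implicit function theorem describes $\mathcal M$ near $q^*$ by giving $(q_1,q_n)$ as a function of the other angles. Neither $K$ nor regularity depends on $q_1$ or $q_n$. Independent fields on $\mathcal U\cap\mathcal M\cap\mathcal R$ thus extend, constantly in these two angles, to the regular part of a full neighbourhood of $q^*$. Theorem 1 applies there. ∎

### 4.5. Basis-free target dynamics

These obstructions concern the coordinates of [1]. Its control objectives can still be met for every $n$ by the classical null space projector [21], in the spirit of [15]. Let $N=I-J_t^+J_t$, and let $A^\dagger$ be a smooth right inverse of $A$ on $\mathcal R$. Every joint velocity has a unique decomposition

$$\dot q=A^\dagger\dot x_c+J_t^+Z_x^T\nu+\eta,\qquad\eta\in K(q).$$

Let $F_{th}$ and $F_r$ be the human and repulsive wrenches of [1], and let $V$ be its barrier potential. For positive gains $\alpha,\beta,\delta$ and a uniformly positive definite damping matrix $D$, impose

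$$\ddot x_c+2\alpha\dot x_c+\beta^2x_c=0,\qquad\dot\nu+D\nu=Z_x(F_{th}+F_r),\qquad N\dot\eta=-\delta\eta.$$

Differentiating $\eta=N\eta$ gives $(I-N)\dot\eta=\dot N\eta$. So these equations determine $\ddot q$ on all of $\mathcal R$ without a basis of $K$.

On the invariant set $x_c=\dot x_c=0$, the tool twist is $Z_x^T\nu$ and $\dot V=-F_r^TZ_x^T\nu$. While the arm remains regular, we obtain

$$\frac d{dt}\Big(\tfrac12\|\nu\|^2+\tfrac12\|\eta\|^2+V\Big)=-\nu^TD\nu-\delta\|\eta\|^2+\nu^TZ_xF_{th}.$$

This is the energy balance from which [1] derives passivity and, for square-integrable forces, avoidance of the forbidden region. What is lost is the ability to address each redundant direction through its own coordinate.

## 5. Worked examples

### 5.1. Roll–pitch case

The KUKA LWR4+ used in [1] is the seven-joint member of the following family. At $q=0$, all odd axes coincide with one line, the backbone. The even axes are parallel and cross the backbone at right angles at successive distinct points $P_2,P_4,\dots$. The tool lies along the backbone. For odd $n$ the last column of $A$ vanishes on $\mathcal M$, so Theorem 2(3) does not apply. The bound holds nevertheless.

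**Proposition 1.** *For a roll–pitch arm with $n\ge7$ and any port off the base axis, $\sigma(\mathcal M)\le h(n)$. Here $\mathcal M$ places no limit on the insertion depth.*

*Proof.* Choose $q_1$ and $q_4\in(0,\pi)$, with all other angles zero, so that the tool axis passes through the port. Call this configuration $q^*$. Every axis meets axis 4 or is parallel to it, so a unit force $w$ along axis 4 is reciprocal.

The twists $\xi_3,\xi_4,\xi_5$ span the rotations about $P_4$. The differences $\xi_2-\xi_4$ and $\xi_6-\xi_4$ are independent translations. So the rank is 5.

Axes $i$ and $i+1$ meet at right angles at some point $P$, and their bracket is the unit rotation about their common normal through $P$. Thus $|b_i|=\|P-P_4\|$, which vanishes only for $i=3,4$. Since $\xi_3,\xi_4,\xi_5$ are independent, Lemma 2 shows that $q^*$ is simple.

Varying $q_1$ or $q_4$ keeps the arm singular, so columns 1 and 4 of $U^TH$ vanish by Lemma 1. Columns 1 and 4 of $A$ are independent. Indeed, joint 1 moves the point at the port out of the plane of the arm, while joint 4 moves it across the tool axis within that plane.

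By the implicit function theorem, we can adjust $q_1$ and $q_4$ in $q^*+\varepsilon Yx$ so that it lies on $\mathcal M$. This does not change $U^THy$ in Lemma 1, so the proof of Theorem 1(1) applies on $\mathcal M$. ∎

Thus adding an eighth joint in the same pattern to the arm of [1] leaves no continuous nowhere-vanishing self-motion on $\mathcal M\cap\mathcal R$.

### 5.2. Nine, eleven and thirteen joints

For the arms constructed in Theorem 1(4) with $n=9$ or $n=13$, take the $L_i$ to be left multiplication by the imaginary unit quaternions or octonions. Formula (8) then gives all rows of $G$ in closed form.

For $n=11$, consider a pitch–yaw arm with $\ell_2-\ell_1\ne\ell_3-\ell_2$. Axes 1 and 2 are skew, so the span of their twists contains no other line. Axis 3 never coincides with either of them, because its distance from axis 2 is nonzero and differs from that of axis 1. The first three twists are therefore always independent, and (6) needs no perturbation.

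Read the three rows of the $3\times8$ matrix $\bar J$ as octonions $a,b,c$. Their triple cross product

$$\tfrac12\big(a(\bar bc)-c(\bar ba)\big)$$

is orthogonal to $a,b,c$ and has norm $\sqrt{\det\bar J\bar J^T}$ [22]. It gives the velocities of joints 4 to 11 in a self-motion that vanishes nowhere on $\mathcal R$. The first three velocities follow from $J\dot q=0$. By Theorem 1(3), no such field exists for the same design with 8, 9, 10, 12, 13 or 14 joints.

## 6. Conclusions

For generic serial arms with $n\ge7$ revolute joints, the decoupled RCM coordinates of [1] can be continuous on all regular configurations only with 7, 9 or 13 joints. A single nowhere-vanishing self-motion is guaranteed for every geometry exactly when $n\equiv3\pmod4$. The seven-joint implementation of [1] is unaffected. Longer arms can use a coupled basis or the projector model of Section 4.5.

Theorem 1 determines $\sigma$ for generic arms when $n\not\equiv1\pmod4$. For $n\equiv1\pmod4$ it gives the least and greatest generic values, but not the value for each geometry. In particular, we have not decided whether the roll–pitch arms with 9 and 13 joints have a continuous decoupled basis.

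## References

[1] T. Kastritsi, Z. Doulgeri, A passive admittance controller to enforce Remote Center of Motion and Tool Spatial constraints with application in hands-on surgical procedures, Robotics and Autonomous Systems (2022) 104073, arXiv:2202.10783.

[2] T. Kastritsi, Z. Doulgeri, A controller to impose a RCM for hands-on robotic-assisted minimally invasive surgery, IEEE Trans. Medical Robotics and Bionics 3 (2021).

[3] J. Park, W. Chung, Y. Youm, On dynamical decoupling of kinematically redundant manipulators, Proc. IROS, 1999.

[4] C. Ott, Cartesian Impedance Control of Redundant and Flexible-Joint Robots, Springer, 2008.

[5] Y. Li, H. Sadeghian, Z. Yang, V. Le Mesle, S. Haddadin, RCM constraint-consistent dynamic control in surgical robots, arXiv:2509.14075.

[6] D. H. Gottlieb, Robots and fibre bundles, Bull. Soc. Math. Belg. 38 (1986); Topology and the robot arm, Acta Appl. Math. 11 (1988).

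[7] J. M. Hollerbach, Optimum kinematic design for a seven degree of freedom manipulator, Robotics Research: The Second International Symposium, MIT Press, 1985.

[8] D. R. Baker, C. W. Wampler, On the inverse kinematics of redundant manipulators, Int. J. Robotics Research 7 (1988) 3–21.

[9] P. Pavešić, A topologist's view of kinematic maps and manipulation complexity, arXiv:1707.03899.

[10] J. W. Burdick, On the inverse kinematics of redundant manipulators: characterization of the self-motion manifolds, Proc. ICRA, 1989.

[11] A. Albu-Schäffer, A. Sachtler, Redundancy resolution at position level, arXiv:2202.09869.

[12] A. J. Elias, J. T. Wen, Redundancy parameterization and inverse kinematics of 7-DOF revolute manipulators, arXiv:2307.13122.

[13] B. Eckmann, Stetige Lösungen linearer Gleichungssysteme, Comment. Math. Helv. 15 (1943) 318–339.

[14] G. W. Whitehead, Note on cross-sections in Stiefel manifolds, Comment. Math. Helv. 37 (1963) 239–240.

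[15] R. H. Byrd, R. B. Schnabel, Continuity of the null space basis and constrained optimization, Math. Programming 35 (1986) 32–41.

[16] R. M. Murray, Z. Li, S. S. Sastry, A Mathematical Introduction to Robotic Manipulation, CRC Press, 1994.

[17] J. F. Adams, Vector fields on spheres, Ann. of Math. 75 (1962) 603–632.

[18] I. M. James, The Topology of Stiefel Manifolds, Cambridge University Press, 1976.

[19] A. Borel, La cohomologie mod 2 de certains espaces homogènes, Comment. Math. Helv. 27 (1953) 165–197.

[20] J. Bochnak, M. Coste, M.-F. Roy, Real Algebraic Geometry, Springer, 1998.

[21] A. Liégeois, Automatic supervisory control of the configuration and behavior of multibody mechanisms, IEEE Trans. Systems, Man, and Cybernetics 7 (1977) 868–871.

[22] R. Harvey, H. B. Lawson, Calibrated geometries, Acta Math. 148 (1982) 47–157.
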